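# Imitation Learning from Vague Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator who gives vague feedback can tell an expert demonstration from a non-expert one, but cannot reliably compare two of the same kind. Existing guarantees treat the unreliable comparisons as fair coin flips. We determine what can be learned when they follow arbitrary hidden scores. Suppose that a fraction $\alpha$ of the demonstrations comes from a deterministic expert and that annotators rank $m$ demonstrations at a time. We prove that the expert is learnable if and only if $\alpha>\sin^2\frac{\pi}{2m+2}$. For pairs, the threshold is $1/4$. If $k$ is the shortest sufficient length, the minimax regret from $n$ rankings of length $m\ge k$ has order $n^{-1/k}/m$. An offline algorithm attains this rate for every finite policy class and every horizon, without knowing $\alpha$. When only a fraction $(1+\gamma)/2$ of the annotators recognize the expert, the same dichotomy holds with $k\asymp\alpha^{-1/2}\log(e/\gamma)$ for $\alpha\le1/4$. For stochastic experts, we find the exact exponential rate at which the ambiguity decreases with $m$.

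## 1 Introduction

Imitation learning (IL) is often applied to data in which good demonstrations are a minority. Labeling every demonstration is expensive, so it is attractive to rely on cheap comparisons.

Cai, Zhang, Chiang and Sugiyama [1] proposed a very weak form of such feedback. Their annotator sees two demonstrations and prefers an expert one to a non-expert one. In every other case, the annotator flips a fair coin. The winners and the losers are then two mixtures of the same two distributions, and the expert can be recovered by inverting a linear system. They leave multiple and noisy annotators to future work.

The coin flips are essential to this inversion. An annotator who cannot judge which of two mediocre demonstrations is better may still favor the shorter one, the smoother one, or the more confident demonstrator. The non-experts among the winners then differ from those among the losers, and subtraction no longer removes them. This raises the basic question behind vague feedback: *is an annotator who can only recognize the expert enough for imitation?*

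We answer this question by studying *Vaguely Ranked Imitation Learning (VRIL)*. Annotators rank $m$ demonstrations by hidden scores, and the only promise is that experts score above non-experts. Table 1 shows the answer. The expert ratio determines one integer, which is both the shortest useful ranking and the reciprocal of the learning exponent.

**Table 1:** Learning a deterministic expert from $n$ vague rankings.

| Expert ratio $\alpha$ | Shortest sufficient length | Minimax rate in $n$ |
|---|---|---|
| $(1/2,\,1]$ | 1 | $n^{-1}$ |
| $(1/4,\,1/2]$ | 2 | $n^{-1/2}$ |
| $(0.146\ldots,\,1/4]$ | 3 | $n^{-1/3}$ |
| $(0.095\ldots,\,0.146\ldots]$ | 4 | $n^{-1/4}$ |
| any $\alpha$ | $k=\lfloor \pi/(2\arcsin\sqrt\alpha)\rfloor$ | $n^{-1/k}$ |

Copying the top-ranked demonstration requires length of order $1/\alpha$. The true requirement is only about $\pi/(2\sqrt\alpha)$, a length at which almost no ranking contains an expert when $\alpha$ is small.

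Section 4 states this result and its counterparts for noisy annotators and stochastic experts. Section 5 presents the algorithm. Section 6 examines stronger and weaker assumptions on the annotator.

## 2 Related Work

Robust IL without feedback typically assumes an expert majority [2, 3]. Methods for an expert minority use additional structure. Cai et al. [1] need unbiased tie-breaking, together with either a known ratio or mutual irreducibility. Under those assumptions, pairs suffice for every $\alpha>0$. Pan et al. [4] use demonstrator identities, a shared non-expert component, anchor points and an expert query. In crowdsourced classification, Zeng and Shen [5] overcome an adversarial majority with a trusted oracle. Foster et al. [6] prove horizon-free rates for clean demonstrations, and Sriraman et al. [7] study corruption of individual actions. To our knowledge, neither the threshold nor the rate was known for vague feedback with biased annotators, even for pairs.

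Related identifiability questions arise for groups of samples drawn from one mixture component [8]. The members of our rankings come from independently chosen components. Fitas [9] computes the ambiguity left by aggregate best-of-$n$ audits, whereas our lower bounds concern the whole joint law of a ranking. That law is a rescaled path signature, an object whose inversion on structured families is studied in [10].

Our proofs use several earlier ideas. The indistinguishable instances come from Uhrig's pulse sequence in quantum control [11], whose universality was proved by Yang and Liu [12]. Lemma 2 is a translation of their identity, and we include a short proof of it. The signed weights extend the risk rewriting of [1] using the classical Chebyshev nodes of $L^1$ approximation [13]. The passage from pairwise tests to an estimator follows Birgé [14].

## 3 Preliminaries and Problem Setting

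### 3.1 Preliminaries

**Markov decision process.** We consider finite state and action sets, a horizon $H$, and unknown dynamics. Policies may be randomized and history-dependent, so a mixture of policies is again a policy. A policy $\pi$ induces a law $P_\pi$ on trajectories $\tau$. The unobserved return $r(\tau)$ lies in $[0,1]$, and the regret against the expert $\pi_{\mathsf E}$ is
$$\operatorname{Reg}(\pi)=\mathbb E_{\pi_{\mathsf E}}r(\tau)-\mathbb E_\pi r(\tau).$$

**Policy class.** Except in Section 4.3, the learner knows a finite class $\Pi$ of deterministic policies that contains $\pi_{\mathsf E}$. Let $C_\pi$ be the set of trajectories whose actions all agree with $\pi$.

### 3.2 Vaguely Ranked Imitation Learning

**Collection of rankings.** A draw from the pool is a pair $(\tau,\chi)$, where $\chi\in\{0,1\}$ indicates the expert and $\Pr[\chi=1]\ge\alpha$. The trajectory is generated by $\pi_{\mathsf E}$ if $\chi=1$, and by an arbitrary unknown policy otherwise.

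An *annotator* assigns a random real score $z$ whose law may depend arbitrarily on $(\tau,\chi)$. The annotator is *faithful* if an expert draw almost surely scores strictly above an independent non-expert draw. A *crowd* is a distribution over finitely many annotators.

To produce a ranking of length $m$, an annotator is sampled from the crowd and independently scores $m$ fresh draws. The trajectories are listed by decreasing score, with exact ties broken uniformly. The learner sees $n$ independent lists. It does not see the scores, the indicators or the identities of the annotators. The annotator of [1] corresponds to $m=2$ and $z=\chi$.

**Profiles.** Fix an annotator and give each draw an independent uniform tie-breaker. Let $U$ be the conditional probability that a fresh draw outranks it. Then $U$ is uniform on $[0,1]$, and rankings are sorted by increasing $U$. For a faithful annotator, $U<\alpha$ implies $\chi=1$. The *profile* is the conditional law of $\tau$ given $U$. It determines the law of a ranking, and any profile is realized by the score $z=-U$.

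Every polynomial $q$ of degree less than $j$ has a unique expansion
$$q(u)=\sum_{i=1}^j w_i\; j\binom{j-1}{i-1}u^{i-1}(1-u)^{j-i}.$$
We call $w$ the *weights* of $q$. The basis functions are the densities of uniform order statistics. Hence a ranking $(\tau_1,\dots,\tau_j)$ satisfies, for every function $\psi$,
$$\mathbb E\sum_{i=1}^j w_i\psi(\tau_i)=\int_0^1q(u)\,\mathbb E[\psi(\tau)\mid U=u]\,du.\tag{1}$$

## 4 Limits of Learning in VRIL Problems

### 4.1 VRIL with Faithful Annotators

Define
$$\alpha_j=\sin^2\frac{\pi}{2j+2},\qquad k(\alpha)=\min\{j\ge1:\alpha>\alpha_j\}=\Big\lfloor\frac{\pi}{2\arcsin\sqrt\alpha}\Big\rfloor .$$

**Theorem 1.** *Suppose that all annotators are faithful. Let $0<\alpha\le1$, $k=k(\alpha)$ and $0<\delta\le1/8$.*

*(a) If $m<k$, there are two instances with identical ranking laws such that, for every $n$, every learner has regret at least $1/2$ with probability at least $1/2$ on one of them.*

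*(b) There is a constant $C$, depending only on $\alpha$, with the following property. If $m\ge k$ and $n\ge C\log(|\Pi|/\delta)$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\operatorname{Reg}(\widehat\pi)\le\frac Cm\Big(\frac{\log(|\Pi|/\delta)}n\Big)^{1/k}.$$

*(c) If $m\ge k$ and $n\ge\log(1/\delta)$, there is a class of two policies for which every learner has, on some instance and with probability greater than $\delta$,*
$$\operatorname{Reg}(\widehat\pi)\ge\frac k{33m}\Big(\frac{\log(1/\delta)}n\Big)^{1/k}.$$

*(d) If $k\le3$, $m\ge k$ and $n\ge d$, there is a class of $2^d$ policies for which the conclusion of (c) holds with the bound $\frac1{16m}(d/n)^{1/k}$.*

All proofs are in Appendix A. The lower bounds use one annotator and horizon one. They hold even if the learner knows $\alpha$ and the dynamics, and may output any policy.

Thus the dependence on $n$, $m$ and $\delta$ is optimal for every $\alpha$. The dependence on $|\Pi|$ is also optimal whenever pairs or triples suffice.

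The exponent has a simple explanation. Suppose that two policies disagree on a fraction $\rho$ of the episodes. An annotator can make a ranking useless for comparing them unless it contains at least $k$ such episodes. This event has probability of order $(m\rho)^k$.

### 4.2 VRIL with Noisy Annotators

Suppose now that the faithful annotators have total probability at least $(1+\gamma)/2$, where $0<\gamma\le1$. The others use arbitrary scores and may, for example, always rank the expert last. Put
$$\xi(\alpha)=\log\frac{1+\sqrt\alpha}{1-\sqrt\alpha}.$$

**Theorem 2.** *For $0<\alpha<1/2$, there is an integer $k(\alpha,\gamma)$ for which parts (a)–(c) of Theorem 1 hold in this model with $k=k(\alpha,\gamma)$. In (b), the algorithm and the constant depend on $\alpha$ and $\gamma$. Moreover,*
$$\max\Big\{k(\alpha),\ \frac{\log(1/\gamma)}{\xi(2\alpha)}\Big\}\ \le\ k(\alpha,\gamma)\ \le\ \Big\lceil\frac{2\log(1/\gamma)+6}{\xi(\alpha)}\Big\rceil .$$
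*In particular, $k(\alpha,\gamma)\asymp\alpha^{-1/2}\log(e/\gamma)$ with absolute constants for $\alpha\le1/4$.*

Any faithful majority therefore suffices, and its margin affects the required length only logarithmically.

### 4.3 VRIL with Stochastic Experts

Let the expert be an arbitrary stochastic policy. We assume that all annotators are faithful and that, as in [1], the score of an expert draw is independent of its trajectory. The scores of non-experts remain arbitrary.

Let $D_m(\alpha)$ be the supremum of the total variation distance between the experts' trajectory laws, over pairs of such instances with identical laws of length-$m$ rankings. This is the ambiguity that remains with unlimited data.

**Theorem 3.** *Let $0<\alpha\le1/2$ and $\lambda=m\xi(\alpha)$. Then*
$$\frac1{4(1+\lambda)}\Big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\Big)^m\le D_m(\alpha)\le26(1+\lambda)\Big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\Big)^m .$$
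*If $\lambda\ge3$, there are explicit weights, depending only on $m$ and $\alpha$, such that for every function $\psi$ with values in $[-1,1]$,*
$$\Big|\,\mathbb E\sum_{i=1}^m w_i\psi(\tau_i)-\mathbb E_{\pi_{\mathsf E}}\psi(\tau)\Big|\le26\lambda e^{-\lambda}.\tag{2}$$

Inequality (2) replaces the occupancy recovery formula of [1] when annotators are biased. It needs only a lower bound on the expert ratio, and no irreducibility. No other use of the rankings improves its exponent.

## 5 SIgned Election oVEr Rankings (SIEVE)

We first construct a vote between two alternatives. For $j\ge1$, let $t_i=\sin^2\frac{i\pi}{2j+2}$ for $0\le i\le j+1$, so that $t_1=\alpha_j$. Define
$$q_j(u)=c_j\prod_{i=2}^j(t_i-u),$$
where $c_j>0$ makes the weights $w^{(j)}$ satisfy $\|w^{(j)}\|_1=1$. For example,
$$w^{(1)}=(1),\qquad w^{(2)}=\tfrac14(3,-1),\qquad w^{(3)}=\tfrac16\big(2+\sqrt2,\,-2,\,2-\sqrt2\big).$$

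**Lemma 1.** *Let $\alpha>\alpha_j$. If $h:[0,1]\to[-1,1]$ is measurable and equals $1$ on $[0,\alpha)$, then*
$$\int_0^1q_jh\ \ge\ \kappa_j:=2\int_{t_1}^{\min\{\alpha,t_2\}}q_j\ >\ 0 .$$

By (1), the weighted vote favors the expert in expectation throughout the feasible range of $\alpha$. Taking $h=1$ shows that $\kappa_j\le1$.

To compare policies $\pi$ and $\pi'$, set $\psi_{\pi,\pi'}=\mathbf 1_{C_\pi}-\mathbf 1_{C_{\pi'}}$. We call a trajectory *informative* if this value is nonzero. Votes on fewer than $k(\alpha)$ informative trajectories can mislead. Since $\alpha$ is unknown, the algorithm trusts the longest length at which it has significant evidence.

**Algorithm 1** SIEVE

**Input:** $n$ rankings, the class $\Pi$, and $\delta$.

1. For each unordered pair of policies and each $j\le m$, take the rankings with at least $j$ informative trajectories. Let $N_j(\pi,\pi')$ be their number.
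2. From each such ranking, select $j$ informative trajectories uniformly at random and keep their order. Their values of $\psi_{\pi,\pi'}$ form a word $x\in\{\pm1\}^j$. Let $S_j(\pi,\pi')$ be the sum of $\langle w^{(j)},x\rangle$ over these words.
3. Call $j$ *significant* if $|S_j|>\sqrt{2N_jL_j}$, where $L_j=\log(8j^2|\Pi|/\delta)$. Say that $\pi$ *beats* $\pi'$ if some length is significant and $S_j(\pi,\pi')>0$ at the largest one.
4. **Output** a minimizer $\widehat\pi\in\Pi$ of
$$M(\pi)=\max\{N_1(\pi,\pi'):\ \pi'\in\Pi,\ \pi\text{ does not beat }\pi'\},$$
where $N_1(\pi,\pi)=0$.

Both orientations of a pair use the same selections, so two policies cannot beat each other.

## 6 Case Studies

### 6.1 Annotators Who Score the Demonstrator

Call a faithful annotator *demonstrator-based* if the law of $\tau$ given $(\chi,z)$ is $P_{\pi_{\mathsf E}}$ when $\chi=1$, and is the trajectory law of some policy when $\chi=0$. This covers any number of skill levels, with the non-expert levels ranked in an arbitrary order. The threshold is unchanged, but signed behavior cloning now has a fast rate.

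**Proposition 1.** *Theorem 1(a) holds for demonstrator-based annotators. If all annotators are demonstrator-based and $m\ge k(\alpha)$, any maximizer $\widehat\pi\in\Pi$ of*
$$\sum_{\text{rankings}}\ \sum_{i=1}^m w_i^{(m)}\mathbf 1[\tau_i\in C_\pi]$$
*has regret at most $4\log(|\Pi|/\delta)/(\kappa_m^2n)$ with probability at least $1-\delta$.*

### 6.2 Annotators Without Scores

Consider instead an annotator who puts the experts first and orders the rest by any fixed randomized rule, which may depend on the whole batch.

**Proposition 2.** *For $m=2$, Theorem 1 remains true for these annotators. For general $m$, the impossibility in Theorem 1(a) holds whenever $\alpha<1/2$ and $(1-2\alpha)^{m-1}\ge1/2$.*

The pairwise threshold $1/4$ thus survives even cyclic preferences. For longer rankings, consistent scoring is what reduces the required length from order $1/\alpha$ to order $1/\sqrt\alpha$.

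## 7 Conclusion

We determined when recognizing the expert is enough for imitation: a deterministic expert is learnable from rankings of length $m$ exactly when $\alpha>\sin^2\frac{\pi}{2m+2}$. The shortest sufficient length also determines the minimax exponent, including for noisy crowds.

The results have limitations. SIEVE enumerates pairs of policies, and its constant deteriorates near the thresholds and as $\alpha\to0$. The lower bounds let an annotator recognize a non-expert even when it reproduces an expert trajectory, as the model of [1] does. The optimal dependence on $|\Pi|$ for $k\ge4$ remains open, as does whether the lower bound of Theorem 3 holds with a single annotator.

## A Proofs of the Theorems

A *binary instance* has one state, horizon one, and two actions $a,b$, which we also identify with $+1,-1$. Its rankings are words in these two letters. A binary profile is a measurable function $f:[0,1]\to[0,1]$, giving the probability of $a$ at each quantile.

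### A.1 The Alternating Profile and Proof of Lemma 1

For $j\ge0$, the *alternating profile of order $j$* plays $a$ on $(t_i,t_{i+1})$ for even $i$ and $b$ for odd $i$. Here $0\le i\le j$ and $t_i=\sin^2\frac{i\pi}{2j+2}$.

**Lemma 2** (a form of Uhrig's identity [11, 12])**.** *At every length at most $j$, the ranking law of this profile is invariant under exchanging $a$ and $b$.*

*Proof.* Work with formal power series in the noncommuting letters $a,b$. Put $N=j+1$ and $c=\sin\frac\pi{2N}$. For $i\in\mathbb Z$, let $x_i=a$ if $i$ is even and $x_i=b$ otherwise. The interval lengths are
$$\ell_i=t_{i+1}-t_i=c\sin\frac{(2i+1)\pi}{2N}.$$
By the multinomial formula, the probability of a word of length $d$ is $d!$ times its coefficient in
$$F=e^{\ell_0x_0}e^{\ell_1x_1}\cdots e^{\ell_{N-1}x_{N-1}}.$$
Let $G$ be $F$ with the letters exchanged. We must show that $F$ and $G$ agree through degree $N-1$.

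Define
$$g_i(\phi)=\exp\big(c\sin(\phi+i\pi/N)\,x_i\big),\qquad W(\phi)=g_{-N}(\phi)\cdots g_{N-1}(\phi).$$
The factors are invertible and $2N$-periodic in $i$. At $\phi=\pi/(2N)$, we have $g_i=e^{\ell_ix_i}$ and $g_{-1-i}=e^{-\ell_ix_{i+1}}$ for $0\le i<N$. Therefore $W(\pi/(2N))=G^{-1}F$.

Now let $\phi=s\pi/N$ with $s\in\{0,\dots,N-1\}$. Then $g_{-s}=g_{-s-N}=1$ and $g_{-s-i}=g_{-s+i}^{-1}$. The product $g_{-s-N}\cdots g_{-s+N-1}$ cancels from the middle and equals $1$. It is a cyclic rotation of $W(\phi)$, so $W(\phi)=1$.

The coefficient in $W(\phi)$ of a word of length $d\ge1$ is a homogeneous polynomial of degree $d$ in $(\cos\phi,\sin\phi)$. It vanishes on $N$ distinct lines through the origin, so it is zero if $d<N$. Thus $G^{-1}F=1$ through degree $N-1$. ∎

*Proof of Lemma 1.* Let $\sigma=(-1)^i$ on $(t_i,t_{i+1})$. By Lemma 2, every position in a length-$j$ ranking from the alternating profile has mean zero. Hence (1) gives $\int q_j\sigma=0$.

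On $[0,t_1]$ we have $h=\sigma$ almost everywhere. On $[t_1,1]$, the product formula for $q_j$ gives $q_j\sigma=-|q_j|$. Consequently,
$$\int_0^1q_jh=\int_0^1q_j(h-\sigma)=\int_{t_1}^1\big(q_jh+|q_j|\big).$$
The last integrand is nonnegative, and it equals $2q_j>0$ on $(t_1,\min\{\alpha,t_2\})$. ∎

### A.2 Proof of Theorem 1(b)

The next two lemmas hold for arbitrary crowds. For $\pi\in\Pi$, write $\psi=\psi_{\pi_{\mathsf E},\pi}$ and $\rho=P_{\pi_{\mathsf E}}(\tau\notin C_\pi)$. Let $\mu$ be the probability that a draw from the pool is informative.

**Lemma 3.** *We have $\operatorname{Reg}(\pi)\le\rho$. Every policy generates an informative trajectory with probability at most $\rho$, and $\alpha\rho\le\mu\le\rho$.*

*If $\mu>0$, then conditionally on $N_j(\pi_{\mathsf E},\pi)$, the words of length $j$ in Step 2 are independent rankings from a binary instance with expert $a$ and expert ratio at least $\alpha$. The crowd probabilities are unchanged, and faithful annotators remain faithful.*

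*Proof.* The laws $P_\pi$ and $P_{\pi_{\mathsf E}}$ agree on $C_\pi\cap C_{\pi_{\mathsf E}}$, which has mass $1-\rho$. This proves the regret bound.

Consider the histories ending at a state where the two policies first prescribe different actions, with all earlier actions agreeing with both. Reaching distinct such histories are disjoint events, whose total probability under $\pi_{\mathsf E}$ is $\rho$. The probability of a history is a product of environment probabilities and action probabilities. The latter all equal one under $\pi_{\mathsf E}$, so no policy makes any of these histories more likely. Every informative trajectory passes through one of them. This proves the second claim and $\mu\le\rho$. Expert draws contribute $\Pr[\chi=1]\rho\ge\alpha\rho$ to $\mu$.

Condition on which draws in a batch are informative. This does not change the law of the annotator, who is sampled independently of the draws. Given the annotator, the informative draws are independent samples from the law of $(\tau,\chi,z)$ conditioned on $\psi\ne0$. The same holds for a uniformly chosen subset of $j$ of them. Under this conditional law, experts have $\psi=1$ and probability $\Pr[\chi=1]\rho/\mu\ge\alpha$. Conditioning preserves faithfulness. ∎

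**Lemma 4.** *Let $1\le k\le m$ and $B\ge\log(8|\Pi|/\delta)$. Consider any data-dependent asymmetric relation "beats". Suppose that, with probability at least $1-\delta/2$, the expert beats every $\pi$ with $N_k(\pi_{\mathsf E},\pi)>B$. If $\beta:=(4B/n)^{1/k}\le1/(18k)$, then with probability at least $1-\delta$, the output of Step 4 has regret at most $18k\beta/(\alpha m)$.*

*Proof.* Write $p_j(\pi)=\Pr[\operatorname{Bin}(m,\mu)\ge j]$, so that $N_j(\pi_{\mathsf E},\pi)\sim\operatorname{Bin}(n,p_j(\pi))$.

For $X\sim\operatorname{Bin}(n,p)$, Markov's inequality applied to $e^{\pm X}$ shows that each of
$$X\ge np/2-B,\qquad X\le2np+B$$
fails with probability at most $e^{-B}$. For every $\pi$, apply both bounds to $N_1$ and the lower bound to $N_k$. The total failure probability is at most $3\delta/8$. Assume that these bounds and the event in the hypothesis hold.

Let $g=\lfloor m/k\rfloor$ and $p'=1-(1-\mu)^g$. A batch contains $k$ disjoint groups of size $g$ and is covered by $2k$ groups of size at most $g$. Hence $p_k\ge(p')^k$ and $p_1\le2kp'\le2kp_k^{1/k}$.

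If the expert does not beat $\pi$, then $N_k\le B$, so $p_k(\pi)\le4B/n=\beta^k$ and $p_1(\pi)\le2k\beta$. It follows that
$$M(\pi_{\mathsf E})\le4k\beta n+B.$$
At least one of $\pi_{\mathsf E}$ and $\widehat\pi$ fails to beat the other. Since $M(\widehat\pi)\le M(\pi_{\mathsf E})$, in either case $N_1(\pi_{\mathsf E},\widehat\pi)\le M(\pi_{\mathsf E})$. Therefore
$$p_1(\widehat\pi)\le8k\beta+4B/n\le9k\beta\le1/2.$$
From $p_1\ge1-e^{-m\mu}$, we obtain $m\mu\le2p_1\le18k\beta$ for $\widehat\pi$. Lemma 3 bounds its regret by $\mu/\alpha$. ∎

*Proof of Theorem 1(b).* Fix $\pi$ and $j\ge k$. By Lemmas 1 and 3 and identity (1), $S_j(\pi_{\mathsf E},\pi)$ is conditionally a sum of $N_j$ independent variables in $[-1,1]$, each with mean at least $\kappa_j$. Hoeffding's inequality gives
$$S_j\ge\kappa_jN_j-\sqrt{2N_jL_j}$$
for all $\pi$ and all $k\le j\le m$, except with probability at most $\sum_j\delta/(8j^2)<\delta/2$.

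On this event, every significant length $j\ge k$ has $S_j>0$. The length $k$ is significant whenever $N_k>8L_k/\kappa_k^2$, and then the expert beats $\pi$. Apply Lemma 4 with $B=8L_k/\kappa_k^2$. This is at most $\log(|\Pi|/\delta)$ times a constant depending only on $\alpha$. ∎

### A.3 Proof of Theorem 1(a), (c) and (d)

**Lemma 5.** *Let $k\ge1$. Suppose that two binary instances with experts $a$ and $b$, each of expert ratio exactly $\alpha$, have equal ranking laws at every length below $k$. Then parts (a) and (c) of Theorem 1 hold for this $k$. The constructions preserve the crowd probabilities and the faithfulness of each annotator.*

*Proof.* Use horizon one and two initial states. With probability $1-\rho$, the state is $s_0$, where everyone takes the same action and all rewards equal one. With probability $\rho$, the state is $s_1$, where we use the given binary instance and reward only the expert's action.

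Each annotator orders the draws in three blocks:

1. the expert draws at $s_0$, of mass $\alpha(1-\rho)$;
2. all draws at $s_1$, of mass $\rho$, ordered as in the binary instance;
3. the non-expert draws at $s_0$, of mass $(1-\alpha)(1-\rho)$.

Experts and non-experts both have the correct state distribution, and faithful annotators remain faithful. The regrets of any policy in the two instances sum to $\rho$.

For (a), take $\rho=1$. The data have identical laws, and every output has regret at least $1/2$ in one of the two instances.

For (c), the three block counts have the same law in both instances and are independent of the annotator. Given these counts, the ranking laws agree unless the middle count is at least $k$. The two datasets can therefore be coupled to coincide with probability at least $\big(1-\binom mk\rho^k\big)^n$. Choose $\rho$ so that
$$\binom mk\rho^k=\frac{\log(1/(4\delta))}{2n}\le\frac12.$$
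Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the datasets coincide with probability at least $4\delta$. In one instance, the regret is thus at least $\rho/2$ with probability at least $2\delta$. The stated bound follows from $\binom mk\le(em/k)^k$, $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ and $12e<33$. ∎

*Proof of (a) and (c).* Take the alternating profile of order $k-1$. Its first interval has length $\alpha_{k-1}\ge\alpha$. Declare the draws with $U<\alpha$ to be experts. This gives a faithful binary instance with expert $a$, and exchanging the letters gives one with expert $b$. Apply Lemmas 2 and 5. ∎

*Proof of (d).* Start from the two-state instance with expert $a$. Replace $s_1$ by $d$ states, each of probability $\rho/d$, and index the policies by $\sigma\in\{\pm1\}^d$. A draw in the middle block with letter $x\in\{\pm1\}$ receives an independent uniform state $i$ and plays $\sigma_ix$. Only the action $\sigma_i$ is rewarded at state $i$. Choose $\sigma$ uniformly, and set $\rho=m^{-1}(d/(2n))^{1/k}$.

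Words of length less than $k\le3$ from the alternating profile are uniform. At length one, this is Lemma 2. At length two, $aa$ and $bb$ then have probability $1/4$ each, and Lemma 2 equates the other two words. Thus rankings with fewer than $k$ middle draws have a likelihood that does not depend on $\sigma$.

The expected number of occurrences of state $i$ in the remaining rankings is at most
$$n\,\frac{m\rho}d\binom{m-1}{k-1}\rho^{k-1}\le\frac12.$$
When there is no such occurrence, the posterior of $\sigma_i$ is uniform. The expected regret is therefore at least $\rho/4$. Since regret is at most $\rho$, it is at least $\rho/8$ with probability at least $1/7>\delta$. Some fixed $\sigma$ has the same property, and $\rho/8\ge(d/n)^{1/k}/(16m)$. ∎

### A.4 Polynomial Tools

We use two classical inequalities for a real polynomial $p$ of degree at most $j$ [13]. Since $\cosh\xi(\beta)=\frac{1+\beta}{1-\beta}$ for $0<\beta<1$, Chebyshev's growth inequality reads
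$$|p(0)|\le\cosh\big(j\xi(\beta)\big)\max_{[\beta,1]}|p|.\tag{3}$$
Bernstein's inequality states that, for $0<x<1/2$,
$$|p'(x)|\le\frac{j}{\sqrt{x(1/2-x)}}\max_{[0,1/2]}|p|.\tag{4}$$

**Lemma 6.** *Suppose that $0<\alpha<1$ and $\lambda=j\xi(\alpha)\ge3$. There is a polynomial $q$ of degree less than $j$ such that $q\ge0$ on $[0,\alpha]$, $\int_0^\alpha q=1$, and $\int_\alpha^1|q|\le26\lambda e^{-\lambda}$.*

*Proof.* Write $\xi=\xi(\alpha)$, $s=\lfloor1/\xi\rfloor$ and $d=j-s$. Then $d\xi\ge\lambda-1\ge2$. With $T_i$ denoting the Chebyshev polynomials, let
$$K=\frac1{s+1}\sum_{|i|\le s}\Big(1-\frac{|i|}{s+1}\Big)T_{|i|},\qquad Q=T_d'\,K.$$
The function $K(\cos\theta)$ is a normalized Fejér kernel. It is nonnegative and has integral $\pi/(s+1)$ over $[0,\pi]$. Also $K\ge1$ on $[1,\infty)$, because it is a convex combination of Chebyshev polynomials. Hence
$$\int_{-1}^1|Q|=\int_0^\pi d\,|\sin(d\theta)|\,K(\cos\theta)\,\mathrm d\theta\le\frac{\pi d}{s+1}\le\pi\lambda,$$
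while $Q\ge0$ on $[1,\infty)$ and
$$\int_1^{\cosh\xi}Q\ge\cosh(d\xi)-1\ge e^{\lambda-1}/3.$$
The map $u\mapsto(1+\alpha-2u)/(1-\alpha)$ sends $[\alpha,1]$ onto $[-1,1]$ and $[0,\alpha]$ onto $[1,\cosh\xi]$. Compose $Q$ with this map, normalize, and use $3\pi e<26$. ∎

**Promoting mass to the top.** Call a binary profile $f$ *balanced* if $\int f=1/2$. At a fixed length $j$, let $\mathcal K$ be the convex hull of the ranking laws of balanced profiles.

Realize a balanced $f$ by the score $-U$. For $x,y\in[0,1/2]$, modify the joint law of letter and score as follows. Multiply its $a$-part by $1-2x$ and its $b$-part by $1-2y$. Then add mass $x$ of $a$ and mass $y$ of $b$, both at score $1$. Let $X_f(x,y)$ be the resulting ranking law.

Each letter still has mass $1/2$, so $X_f(x,y)\in\mathcal K$. The law $X_f(0,0)$ is that of $f$. The law of one scored draw is affine in $(x,y)$, and a ranking uses $j$ independent draws. Therefore $X_f$ is a polynomial of total degree at most $j$.

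### A.5 Proof of Theorem 2

Put $\theta=(1+\gamma)/2$. Let $\mathcal M_j^a$ be the set of length-$j$ ranking laws of admissible binary instances with expert $a$. Define $\mathcal M_j^b$ by exchanging the letters.

These laws are exactly the finite mixtures over profiles with a common integral $p$, in which weight at least $\theta$ is on profiles equal to one on $[0,\alpha]$. Necessity is immediate. For the converse, declare the draws with $U<\alpha$ to be experts in the latter profiles. In the remaining profiles, declare each $a$-draw an expert with probability $\alpha/p$. All annotators then share one pool, of expert ratio exactly $\alpha$.

**Compactness.** Profiles form a weak-$*$ compact subset of $L^\infty[0,1]$. With $f_a=f$ and $f_b=1-f$, the probability of a word $x$ is
$$j!\int_{u_1<\dots<u_j}\prod_if_{x_i}(u_i)\,du.$$
Approximating the domain by finite unions of boxes expresses this as a uniform limit of weak-$*$ continuous functions. By Carathéodory's theorem, $2^j$ profiles suffice for the part of weight $\theta$, and $2^j$ for the rest. The constraints on these profiles are closed. Thus $\mathcal M_j^a$ and $\mathcal M_j^b$ are compact.

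Define $k=k(\alpha,\gamma)$ as the least $j\ge1$ for which these two sets are disjoint.

**Upper bound on $k$.** Suppose that $\lambda=j\xi(\alpha)\ge2\log(1/\gamma)+6$. For an instance with expert $a$, the mean letter at each quantile below $\alpha$, averaged over the crowd, is at least $2\theta-1=\gamma$. By (1), the vote with the weights of Lemma 6 has mean at least $\gamma-26\lambda e^{-\lambda}$. This is positive because
$$26\lambda e^{-\lambda}\le(52/e)e^{-\lambda/2}\le52e^{-4}\gamma<\gamma.$$
By symmetry, the mean is negative on $\mathcal M_j^b$. So $k$ is finite and satisfies the stated upper bound.

**Learning rates.** If $k>1$, two instances with opposite experts have equal laws at length $k-1$. Deleting uniformly chosen entries shows that their laws agree at shorter lengths too. Lemma 5 now gives (a) and (c). If $k=1$, its hypothesis of equal laws is vacuous.

For (b), let $\Delta\in(0,1]$ be the $\ell_\infty$ distance between $\mathcal M_k^a$ and $\mathcal M_k^b$. Replace Step 3 by the following rule: $\pi$ beats $\pi'$ if $N_k>0$ and the empirical law of their length-$k$ words is within $\Delta/3$ of $\mathcal M_k^a$. This relation is asymmetric.

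By Lemma 3 and Hoeffding's inequality, the expert fails to beat a given policy with conditional probability at most $2^{k+1}e^{-2N_k\Delta^2/9}$. Lemma 4 therefore applies with $B=5\Delta^{-2}\log(2^{k+2}|\Pi|/\delta)$.

**Lower bound on $k$.** The alternating instances give $k\ge k(\alpha)$. At length $k$, let $\mathcal K^a\subset\mathcal K$ be the convex hull of the laws of balanced profiles that play $a$ throughout $[0,\alpha]$. Define $\mathcal K^b$ likewise. The sets
$$\theta\mathcal K^a+(1-\theta)\mathcal K,\qquad\theta\mathcal K^b+(1-\theta)\mathcal K$$
are convex, compact by the argument above, and disjoint. Choose an affine function $\Lambda$ that strictly separates them and is larger on the first. Normalize its range on $\mathcal K$ to $[0,1]$.

Put $A=1-\min_{\mathcal K^a}\Lambda$ and $A'=\max_{\mathcal K^b}\Lambda$. Separation gives $\theta(1-A)>\theta A'+1-\theta$, so $A+A'<2\gamma$. After possibly exchanging the letters and replacing $\Lambda$ by $1-\Lambda$, we may assume that $A'<\gamma$.

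Choose a balanced $f$ whose law has $\Lambda=1$. The polynomial $s\mapsto\Lambda(X_f(0,s/2))$ has degree at most $k$ and equals one at zero. For $s\in[2\alpha,1]$, the law $X_f(0,s/2)$ lies in $\mathcal K^b$, so the polynomial takes values in $[0,A']$. Inequality (3) gives $1<\gamma e^{k\xi(2\alpha)}$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** For $u<\alpha$, the law of $\tau$ given $U=u$ is $P_{\pi_{\mathsf E}}$. Identity (1) and Lemma 6 therefore give (2). Applying (2) to two instances with the same ranking law yields $D_m(\alpha)\le26\lambda e^{-\lambda}$ for $\lambda\ge3$. For $\lambda<3$, the claimed upper bound exceeds one.

**Lower bound.** Put
$$R=\cosh\lambda,\qquad\varepsilon=\frac1{(2+4m\sqrt\alpha)R}\le\frac12.$$
For $t\in\{0,\varepsilon\}$, let $\mathcal L_t\subset\mathcal K$ be the convex hull of the length-$m$ laws
$$X_f\Big(\frac{\alpha(1+t)}2,\frac{\alpha(1-t)}2\Big),\qquad f\text{ balanced}.$$
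Declare the promoted mass to be the expert, who then plays $a$ with probability $(1+t)/2$. For fixed $t$, all these annotators share one pool, are faithful, and give every expert draw the same score. Thus each point of $\mathcal L_t$ is the law of an admissible instance.

It suffices to show that $\mathcal L_0$ and $\mathcal L_\varepsilon$ intersect. Since $\xi(\alpha)\ge2\sqrt\alpha$, this gives
$$D_m(\alpha)\ge\frac\varepsilon2\ge\frac{e^{-\lambda}}{4(1+\lambda)}.$$

Suppose that they are disjoint. Disjoint nonempty convex sets in finite dimension can be properly separated [15, Theorem 11.3]. So there is an affine $\Lambda$ with $\Lambda\le0$ on $\mathcal L_0$ and $\Lambda\ge0$ on $\mathcal L_\varepsilon$ that does not vanish identically on their union. Let $A=\sup_{\mathcal L_0}|\Lambda|$.

For balanced $f$ and $s\in[\alpha,1]$, the profile underlying $X_f(s/2,s/2)$ is balanced and equals $1/2$ on $[0,\alpha]$. Its restriction to $[\alpha,1]$, rescaled, is again balanced. Hence this law belongs to $\mathcal L_0$. Inequality (3) gives $|\Lambda(X_f(0,0))|\le AR$. Thus $|\Lambda|\le AR$ throughout $\mathcal K$, and in particular $A>0$.

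The polynomial $F(x,y)=\Lambda(X_f(x,y))$ is now bounded by $AR$ on $[0,1/2]^2$. For $x\in[\alpha/4,3\alpha/4]$, concavity and evaluation at the endpoints give $x(1/2-x)\ge\alpha/16$. By (4), both partial derivatives of $F$ are bounded by $4mAR/\sqrt\alpha$ on $[\alpha/4,3\alpha/4]^2$.

Passing from $t=0$ to $t=\varepsilon$ moves each coordinate by $\alpha\varepsilon/2$ within this square, and changes $F$ from nonpositive to nonnegative. Therefore
$$|F(\alpha/2,\alpha/2)|\le4m\sqrt\alpha\,\varepsilon RA=\frac{4m\sqrt\alpha}{2+4m\sqrt\alpha}\,A.$$
The supremum of the left side over $f$ is $A$, which contradicts $A>0$. ∎

### A.7 Proofs of the Propositions

*Proof of Proposition 1.* In a binary instance, every distribution on actions is a policy. The instances for Theorem 1(a) are therefore demonstrator-based.

Fix $\pi$ with $\rho>0$, in the notation of Lemma 3, and let $Y=\sum_iw_i^{(m)}\psi(\tau_i)$. For each annotator, the law of $\tau$ given $U=u$ is a mixture of policy laws. Hence $\mathbb E[|\psi|\mid U=u]\le\rho$, and $\mathbb E[\psi\mid U=u]=\rho$ for $u<\alpha$.

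Lemma 1 gives $\mathbb EY\ge\kappa_m\rho$. Also $|Y|\le1$ and $\mathbb EY^2\le\rho$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
$$\mathbb Ee^{-\kappa_mY/2}\le e^{-\kappa_m^2\rho/4}.$$
So $\pi$ scores at least as well as the expert with probability at most $e^{-n\kappa_m^2\rho/4}$. A union bound and $\operatorname{Reg}(\pi)\le\rho$ complete the proof. ∎

*Proof of Proposition 2.* The lower bounds persist because the class of annotators is larger. For the upper bound with $m=2$, the vote of length one does not depend on the ordering. For length two, condition on both draws being informative, and let $\omega$ be the probability that such a draw has letter $b$.

The words $aa,bb,ab,ba$ have votes $\frac12,-\frac12,1,-1$. An expert paired with a $b$-draw is always first. The mean vote is therefore at least
$$\tfrac12(1-2\omega)+2\alpha\omega-2\omega(1-\alpha-\omega)=\tfrac12(1-2\omega)^2+\omega(4\alpha-1).$$
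For $\alpha>1/4$, this has a positive minimum over $\omega\in[0,1]$. Use that minimum in place of $\kappa_2$ in Section A.2.

For the second claim, take a binary pool with expert $a$ of ratio $\alpha$, in which both letters have mass $1/2$. Given that a batch contains $i$ copies of $a$, where $1\le i\le m-1$, it contains no expert with probability $(1-2\alpha)^i\ge1/2$. Using only such batches, the annotator can list all the $b$'s first with conditional probability exactly $1/2$. Otherwise it lists all the $a$'s first, beginning with the experts. The resulting law is invariant under exchanging the letters, so it also arises from an instance with expert $b$. ∎
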